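# Gauge-Penalized Sampling on Convex Bodies: An Exact Mixing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A strongly log-concave distribution on a convex body can be turned into an unconstrained one by penalizing the squared distance from a point to its projection. We study this surrogate for the Gauge projection. It is generally not log-concave, and we determine when it mixes rapidly nonetheless. Let $m$ be the strong convexity constant, $r$ the radius of an inscribed ball centered at the mode, and $\lambda$ the penalty parameter. The critical dimension is
$$p_\star=\frac{2r^2\sqrt m}{\lambda}\Big(\lambda\sqrt m+\sqrt{1+m\lambda^2}\Big)^3 .$$
In dimension $p\le(1-\delta)p_\star$, the spectral gap is at least $c_\delta m$ for every body and every potential. In dimension $p\ge(1+\delta)p_\star$, it can be exponentially small in $p\min\{\lambda\sqrt m,1/(m\lambda^2)\}$. In particular, $\frac14\sqrt{p/m}$ is the critical radius above which no choice of $\lambda$ creates a bottleneck. For $\lambda\le r/p$ we prove a dimension-free log-Sobolev inequality on every convex body.

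## 1 Introduction

Let $\mathcal K\subset\mathbb R^p$ be convex and compact, let $f$ be strongly convex, and consider the target $\nu\propto e^{-f}\mathbf 1_{\mathcal K}$. A common way to make Langevin algorithms applicable to $\nu$ is to run them on the surrogate
$$\nu^\lambda\propto e^{-U^\lambda},\qquad U^\lambda=f+\ell^\lambda,\qquad \ell^\lambda(x)=\frac{1}{2\lambda^2}\|x-\mathrm P_{\mathcal K}(x)\|^2,\tag{1.1}$$
where $\mathrm P_{\mathcal K}$ is a projection onto $\mathcal K$. For the Euclidean projection the penalty is convex, and the method has been analyzed in detail (Brosse et al., 2017; Gürbüzbalaban et al., 2022).

Yu (2024) proposed using other projections in (1.1), notably the Gauge projection. It rescales a point until it reaches $\mathcal K$, and bisection computes it from a membership oracle (Mhammedi, 2022). Lemma 2.2 of Yu (2024) asserts that the resulting potential is strongly convex and smooth. This fails already for a square. A later version (Yu, Zhang & Yu) uses a different, convex penalty, and so does not address the original construction.

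In this work we ask: **for which parameters is the Gauge surrogate free of bottlenecks, whatever the body?** Convexity does not decide the question. Neither does the absence of spurious minima, since $U^\lambda$ increases along every ray and yet can have a bottleneck. Our contributions are as follows.

- In Section 2, we show that the Gauge penalty of a polytope is convex exactly when every outer normal is within $30^\circ$ of the radial direction. This requires more than $2^p$ facets. For general bodies we identify a region in which the potential has nonnegative curvature.
- In Sections 3.1 and 3.2, we show that the worst-case spectral gap has a threshold at $p=p_\star$, with the exact constant, uniformly in $\lambda$.
- In Section 3.3, we prove a log-Sobolev inequality with constant of order $m$ throughout the range of $\lambda$ used by Yu (2024), and deduce a guarantee for Langevin Monte Carlo (LMC).

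Our lower bounds on the spectral gap and the log-Sobolev constant do not depend on the diameter of $\mathcal K$, the regularity of its boundary, or the smoothness constant of $f$. By comparison, the standard perturbation argument gives a constant that is exponentially small in $1/\lambda^2$. Appendix A discusses earlier work and the tools we borrow.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B_2(r)$ for the centered ball of radius $r$. For a probability measure $\mu$, let $\mathcal E(v)=\int\|\nabla v\|^2\,\mathrm d\mu$. The spectral gap $\mathrm{gap}(\mu)$ and the log-Sobolev constant $\mathrm{LS}(\mu)$ are the largest constants for which
$$\mathrm{gap}(\mu)\operatorname{Var}_\mu(v)\le\mathcal E(v),\qquad \mathrm{LS}(\mu)\operatorname{Ent}_\mu(v^2)\le2\mathcal E(v)$$
hold for all $v\in H^1(\mu)$. Both are at least $m$ if $\mu$ is $m$-strongly log-concave. They govern the exponential convergence of the Langevin diffusion in $\chi^2$ and in KL divergence, respectively (Bakry et al., 2014). The letters $c,C$ denote positive constants that depend only on their subscripts.

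## 2 Curvature of the Gauge Surrogate

Throughout, $p\ge2$, and we work under the assumptions of Yu (2024).

**Assumption 2.1.** *The set $\mathcal K$ is convex and compact, and it contains $\mathcal B_2(r)$.*

**Assumption 2.2.** *The potential satisfies $m\mathbf I_p\preccurlyeq\nabla^2f\preccurlyeq M\mathbf I_p$ with $m>0$, and it is minimized at the origin.*

Let $g(x)=\inf\{t>0:x\in t\mathcal K\}$. From now on, the projection in (1.1) is $\mathrm P_{\mathcal K}(x)=x/\max\{1,g(x)\}$, and we put $D(x)=\|x-\mathrm P_{\mathcal K}(x)\|$.

**Example 2.1.** *[Square] Let $\mathcal K=[-1,1]^2$. Where $x_2>\max\{1,|x_1|\}$, we have $\lambda^2\ell^\lambda(x)=\frac12\|x\|^2(1-1/x_2)^2$. As $x\to(2,2)$ within this region, the Hessian of this function tends to $\frac14\left(\begin{smallmatrix}1&2\\2&3\end{smallmatrix}\right)$, whose determinant is negative. Moreover, the gradient jumps across the diagonal outside $\mathcal K$.*

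The square is typical. Let $\alpha(\mathcal K)$ be the largest angle between a point of $\partial\mathcal K$ and an outer normal at that point.

**Proposition 2.1.** *If $\alpha(\mathcal K)\le\pi/6$, then $\ell^\lambda$ is convex. If $\mathcal K$ is a polytope with $\alpha(\mathcal K)>\pi/6$, then $\ell^\lambda$ is not convex, and $\nu^\lambda$ fails to be log-concave for all sufficiently small $\lambda$. The second case includes every polytope with at most $2^p$ facets.*

Simplices, cubes and $\ell_1$-balls therefore have nonconvex Gauge penalties, wherever the origin is placed. To locate the negative curvature, define
$$\mathcal V(x)=m\|x\|^2+\frac{D(x)\|x\|}{\lambda^2}.$$

**Proposition 2.2.** *Suppose that $\partial\mathcal K$ is of class $C^2$, and let $x\notin\mathcal K$.*

*(a) If $\mathcal V(x)\le p_\star$, then $m\mathbf I_p+\nabla^2\ell^\lambda(x)\succcurlyeq0$.*

*(b) In all cases, $\nabla^2\ell^\lambda(x)\succcurlyeq-15\,D(x)^2\lambda^{-2}r^{-2}\,\mathbf I_p$.*

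*(c) For every $y\in\mathcal B_2(r)$, we have $\langle\nabla\ell^\lambda(x),x-y\rangle\ge2\ell^\lambda(x)$.*

Part (a) explains why $p_\star$ should be compared with the dimension. We have $\mathcal V(x)\le\langle x,\nabla U^\lambda(x)\rangle$, and the right-hand side has mean $p$ under $\nu^\lambda$. So for $p<p_\star$ one expects nonnegative curvature at typical points. This alone does not give a spectral gap, because bottlenecks consist of atypical points. Part (b) is used to control those.

## 3 Mixing of the Gauge Surrogate

Put $b=\lambda\sqrt m$. Table 1 summarizes the results of this section.

| Regime | Bound | Scope |
|---|---|---|
| $p\le(1-\delta)p_\star$ | $\mathrm{gap}(\nu^\lambda)\ge c_\delta m$ | all $\mathcal K$ and $f$ |
| $p\ge(1+\delta)p_\star$ | $\mathrm{gap}(\nu^\lambda)\le C_\delta m\,e^{-c_\delta p\min\{b,b^{-2}\}}$ | some $\mathcal K$, Gaussian $f$ |
| $\lambda\le r/p$ | $\mathrm{LS}(\nu^\lambda)\ge cm$ | all $\mathcal K$ and $f$ |

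Table 1: Functional inequalities for the Gauge surrogate, for $\delta\in(0,1)$.

### 3.1 Below the Critical Dimension

We begin with a bound that holds for all parameters.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2,*
$$\mathrm{gap}(\nu^\lambda)\ge\frac m{10}\exp\Big(-\min\Big\{\frac{p^2\lambda^2}{r^2},\frac p{2m\lambda^2}\Big\}\Big),\qquad \nu^\lambda(\mathcal K)\ge\frac12e^{-p^2\lambda^2/r^2}.$$

This bound comes from comparison with a log-concave measure. It is exponentially small in $p$ when $b$ and $mr^2/p$ are fixed. Our first main result removes the exponential loss.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, let $\delta\in(0,1)$ and $p\le(1-\delta)p_\star$. Then*
$$\mathrm{gap}(\nu^\lambda)\ge c_\delta\, m .$$
*When $mr^2\ge240(4/\delta)^3$, the gap is at least $\delta m/8$. Whenever $m\lambda^2\le1$, we also have $\mathrm{LS}(\nu^\lambda)\ge c_\delta m$.*

### 3.2 Above the Critical Dimension

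Our second main result shows that the constant in $p_\star$ cannot be improved.

**Theorem 3.2.** *Let $\delta\in(0,1)$, $p\ge(1+\delta)p_\star$ and $f(x)=\frac m2\|x\|^2$. There is a body satisfying Assumption 2.1 for which*
$$\mathrm{gap}(\nu^\lambda)\le C_\delta\, m\exp\big(-c_\delta\,p\min\{b,b^{-2}\}\big).$$

The bottleneck occurs on a truncated circular cone. In this regime $p\min\{b,b^{-2}\}\ge2mr^2$. Hence the worst-case gap drops from order $m$ to at most $C_\delta me^{-c_\delta mr^2}$, and the transition becomes sharp as $mr^2\to\infty$. For $1\ll mr^2\ll p$, the bad values of $\lambda$ form, asymptotically, the interval
$$\frac{2\sqrt m\,r^2}{p}<\lambda<\frac{\sqrt p}{4mr}.$$
The interval of bad values shrinks as $r$ grows, and it closes at an explicit radius.

**Corollary 3.1.** *Let $r=\varrho\sqrt{p/m}$.*

*(a) If $\varrho>1/4$, then $\mathrm{gap}(\nu^\lambda)\ge c_\varrho m$ for every $\lambda>0$ and all admissible $\mathcal K$ and $f$.*

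*(b) If $\varrho<1/4$ and $\lambda=1/\sqrt{8m}$, then $\mathrm{gap}(\nu^\lambda)\le C_\varrho me^{-c_\varrho p}$ for some admissible $\mathcal K$ and $f$.*

For $1/4<\varrho<1$, part (a) covers bodies of exponentially small Gaussian measure, so the constraint can be far from negligible.

### 3.3 Small Penalty Parameters and Langevin Monte Carlo

Yu (2024) takes $\lambda<r/(2p)$. In that range a functional inequality can always replace the missing convexity.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, if $\lambda\le r/p$, then $\mathrm{LS}(\nu^\lambda)\ge cm$ for a universal constant $c>0$.*

The Gauge-penalized Langevin diffusion thus converges in KL divergence at a rate of order $m$ on every convex body. Since $\nu$ is $\nu^\lambda$ conditioned on $\mathcal K$, one can also keep $\lambda$ fixed and discard infeasible outputs.

**Corollary 3.2.** *Let $\lambda=r/p$ and $\varepsilon\in(0,1)$. Suppose that $\nabla U^\lambda$ is $L$-Lipschitz, which holds for some $L$ if $\partial\mathcal K$ is $C^2$. Run LMC on $U^\lambda$ from $\mathcal N(0,\mathbf I_p/L)$ with step size $h=cm\varepsilon^2/(pL^2)$ for $n=\widetilde{\mathcal O}(p(L/m)^2\varepsilon^{-2})$ steps. Repeat independently until the last iterate lies in $\mathcal K$. The expected number of runs is at most $7$, and the law of the output is within $\varepsilon/\sqrt m$ of $\nu$ in $\mathsf W_2$.*

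## 4 Discussion

**Choice of penalty.** The Euclidean penalty and the penalty $(g-1)_+^2/(2\lambda^2)$ of Yu, Zhang & Yu are convex, so they create no bottleneck. The penalty (1.1) charges a given value of $g$ more heavily far from the origin. It therefore attracts mass to the nearest parts of the boundary, while volume may favor distant parts. Theorem 3.2 balances these two effects.

**Symmetric bodies.** The extremal cone is not centrally symmetric. We do not know the threshold within the class of symmetric bodies.

**Limitation.** The threshold concerns the worst body, and a particular body may mix well beyond it. Far above the threshold, the exponents in Proposition 3.1 and Theorem 3.2 need not match. Corollary 3.2 requires smoothness, and it does not compete with high-accuracy membership samplers such as those of Kook & Vempala (2026).

## References

- Bakry, Coulhon, Ledoux & Saloff-Coste (1995). Sobolev inequalities in disguise. *Indiana Univ. Math. J.* 44.
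- Bakry, Gentil & Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Beckner (1989). A generalized Poincaré inequality for Gaussian measures. *Proc. AMS* 105.
- Bobkov (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.
- Bobkov (2003). Spectral gap and concentration for some spherically symmetric probability measures. *Lecture Notes in Math.* 1807.
- Brosse, Durmus, Moulines & Pereyra (2017). Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. *COLT.*
- Chandrasekaran, Dadush & Vempala (2010). Thin partitions: isoperimetric inequalities and a sampling algorithm for star shaped bodies. *SODA.*
- Cordero-Erausquin (2002). Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161.
- Dolbeault, Nazaret & Savaré (2008). On the Bakry–Emery criterion for linear diffusions and weighted porous media equations. *Commun. Math. Sci.* 6.
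- Gürbüzbalaban, Hu & Zhu (2022). Penalized overdamped and underdamped Langevin Monte Carlo algorithms for constrained sampling. arXiv:2212.00570.
- Holley & Stroock (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46.
- Kook & Vempala (2026). Thin-shell stability of Gaussian cooling. arXiv:2609.15884.
- McCann (1997). A convexity principle for interacting gases. *Adv. Math.* 128.
- Mhammedi (2022). Efficient projection-free online convex optimization with membership oracle. *COLT.*
- Rothaus (1985). Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.* 64.
- Vempala & Wibisono (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS.*
- Xin & Zhang (2026). Near-linear accuracy bounds for Moreau–Yosida unadjusted Langevin sampling. arXiv:2609.40193.
- Yu (2024). Log-concave sampling on compact supports: a versatile proximal framework. arXiv:2405.15379, original version.
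- Yu, Zhang & Yu. Randomized midpoint method for log-concave sampling under constraints. arXiv:2405.15379, revised version.

## A Relation to Previous Works

Analyses of Moreau–Yosida sampling, from Brosse et al. (2017) to Xin & Zhang (2026), rely on a convex penalty. When the Gauge penalty is not convex, $U^\lambda$ is at uniform distance at least of order $\lambda^{-2}$ from every convex function as $\lambda\to0$. The perturbation lemma of Holley & Stroock (1987) then loses a factor exponential in $\lambda^{-2}$. Chandrasekaran et al. (2010) prove isoperimetry for star-shaped bodies, with a loss determined by the relative volume of the convex kernel. Proposition 3.1 is in that spirit, whereas Theorem 3.1 has no such loss. We know of no earlier mixing threshold for the Gauge surrogate.

Several of our tools are established. Conditioning on rays appears in Bobkov (2003). Lemma C.1 is the integrated Bakry–Émery criterion of Dolbeault et al. (2008) for the inequalities of Beckner (1989). Lemma C.3 adapts the transport argument of Cordero-Erausquin (2002). The passage to a log-Sobolev inequality uses slicing (Bakry et al., 1995) and the lemma of Rothaus (1985). The new ingredients are the sharp curvature bound in Proposition 2.2, its use along rays, and the cone that attains it.

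## B Proofs of Section 2

Let $\psi(s)=(1-1/s)^2$ for $s\ge1$ and $\psi(s)=0$ otherwise. Then $\ell^\lambda(x)=\|x\|^2\psi(g(x))/(2\lambda^2)$.

Fix $x\notin\mathcal K$ and put $s=g(x)$. Let $n$ be an outer unit normal at $x/s$, and let $\bar r=\langle n,x/s\rangle\ge r$. Denote by $\ell_n$ the Gauge penalty of the half-space $\{\langle n,\cdot\rangle\le\bar r\}$. Since $\psi$ is nondecreasing,
$$\ell^\lambda\ge\ell_n\ \text{ everywhere, with equality at }x.\tag{B.1}$$
Write $x=\bar r(sn+y)$ with $y\perp n$. Then $\xi=\|y\|/s$ is the tangent of the angle between $x$ and $n$.

**Lemma B.1.** *For a positive $C^2$ function $\tau$, the Hessian of $(s,y)\mapsto(1+\|y\|^2/s^2)\tau(s)$ is positive semidefinite if and only if*
$$\tau''\ge\xi^2\,\frac{\tau^2}{s^2}\Big(\frac{s^2}{\tau}\Big)''.$$

*Proof.* Put $\omega=\tau/s^2$, so that the function is $\tau+\|y\|^2\omega$. The $yy$ block of its Hessian is $2\omega\mathbf I$. The Schur complement is
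$$\tau''+\|y\|^2(\omega''-2\omega'^2/\omega)=\tau''-\|y\|^2\omega^2(1/\omega)''.\qquad\square$$

### B.1 Proof of Proposition 2.1

Take $\tau=(s-1)^2$, for which $(s^2/\tau)''=(4s+2)/(s-1)^4$. By Lemma B.1,
$$\nabla^2\ell_n(x)\succcurlyeq0\iff\xi^2\le\frac{s^2}{2s+1}.$$
The last expression is increasing in $s$ and equals $1/3=\tan^2(\pi/6)$ at $s=1$.

Suppose that $\alpha(\mathcal K)\le\pi/6$. At every point, $\ell^\lambda$ is touched from below by a function with nonnegative Hessian there. Outside $\mathcal K$ this is $\ell_n$, and on $\mathcal K$ it is zero. Hence, for $\epsilon>0$, the function $\ell^\lambda+\epsilon\|\cdot\|^2$ minus an affine function has no interior maximum on any segment. So $\ell^\lambda+\epsilon\|\cdot\|^2$ is convex, and we let $\epsilon\to0$.

Now let $\mathcal K$ be a polytope with $\alpha(\mathcal K)>\pi/6$. Every normal is a nonnegative combination of the normals of the incident facets. Therefore $\xi^2>1/3$ at some point in the relative interior of a facet. Just beyond that point, $\ell^\lambda$ coincides locally with $\ell_n$, and its Hessian has an eigenvalue $-c_{\mathcal K}/\lambda^2$. For small $\lambda$ this outweighs $\nabla^2f\preccurlyeq M\mathbf I_p$.

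Finally, if a polytope has $\alpha(\mathcal K)\le\pi/6$, the caps of angular radius $\pi/6$ around its facet normals cover the unit sphere. Each cap has smaller area than the hemisphere of radius $1/2$ built on its base. Its normalized measure is thus less than $2^{-p}$. $\square$

### B.2 Proof of Proposition 2.2

By (B.1), it suffices to prove (a) and (b) for $\ell_n$.

*Part (a).* We have $\frac m2\|x\|^2+\ell_n(x)=\frac{m\bar r^2}2(1+\xi^2)\tau(s)$, where $\tau(s)=s^2+(s-1)^2/b^2$. Introduce
$$d=\frac b{\sqrt{1+b^2}},\qquad s=1+dw,\qquad z=\sqrt{1-d^2}\,\xi,\qquad Z=1-d^2+z^2.\tag{B.2}$$
In these variables $\tau=1+2dw+w^2$, and
$$\mathcal V(x)=\frac{m\bar r^2}{d(1-d^2)}\,Z(1+dw)(d+w),\qquad p_\star=\frac{mr^2}{d(1-d^2)}\,2(1+d)^3.\tag{B.3}$$
Since $s^2/\tau=1-(1-d^2)w^2/\tau$, differentiation gives
$$\partial_w^2\tau=2,\qquad \partial_w^2(s^2/\tau)=\frac{2(1-d^2)q}{\tau^3},\qquad q:=2dw^3+3w^2-1.$$

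Suppose that the Hessian is not positive semidefinite. Lemma B.1 then gives $z^2q>s^2\tau$. In particular $q>0$, and
$$Zq>(1-d^2)q+s^2\tau=(d+2w+dw^2)^2.$$
For $w>0$, the AM–GM inequality gives three bounds, all tight at $w=1$:
$$d+2w+dw^2\ge2(1+d)w,\qquad q\le2(1+d)w^3,\qquad(1+dw)(d+w)\ge(1+d)^2w.$$
The first two yield $Z>2(1+d)/w$. The third then yields $Z(1+dw)(d+w)>2(1+d)^3$. By (B.3), $\mathcal V(x)>p_\star$.

*Part (b).* For a unit vector $e$, put $X=\|x\||\langle n,e\rangle|/(\bar rs(s-1))$. We have $\psi'/\psi=2/(s(s-1))$ and $\psi''/\psi=2(3-2s)/(s(s-1))^2$. Therefore
$$\lambda^2\nabla^2\ell_n(x)[e,e]\ge\psi(s)\big(1-4X+(3-2s)X^2\big).$$
For $s\le5/4$, the bracket is at least $1-4X+X^2/2\ge-7$. For $s\ge5/4$, we have $4X\le13\|x\|/r$ and $(2s-3)_+X^2\le2\|x\|^2/r^2$. Since $\|x\|\ge r$, the bracket is at least $-15\|x\|^2/r^2$ in both cases. It remains to note that $\psi(s)\|x\|^2=D^2$.

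*Part (c).* Put $t=\|x\|$ and $\rho=t/s\ge r$. We have $\lambda^2\nabla\ell^\lambda=\psi x+\frac12t^2\psi'\nabla g$, and $\langle\nabla g,y\rangle\le g(y)\le1$ for $y\in\mathcal B_2(r)$. Hence
$$\lambda^2\langle\nabla\ell^\lambda,x\rangle=Dt,\qquad\lambda^2\langle\nabla\ell^\lambda,y\rangle\le\psi t\rho+\tfrac12t^2\psi'=D\rho.$$
Subtracting gives $\lambda^2\langle\nabla\ell^\lambda,x-y\rangle\ge D^2$. $\square$

## C Proofs of Section 3

Write $\mu=\nu^\lambda$ and $U=U^\lambda$. For the lower bounds it suffices to consider compactly supported Lipschitz test functions. We may also assume that $\partial\mathcal K$ is smooth. Indeed, $\mathcal K$ can be approximated from outside by smooth convex bodies, and the inequalities pass to the limit by dominated convergence. For such a body $\nabla U$ is Lipschitz, because $g$ is homogeneous, $\psi'(s)=O(s^{-2})$ and $\psi''(s)=O(s^{-3})$.

We record three consequences of the formula for $p_\star$:
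$$p_\star\ge16mr^2,\qquad p_\star\le29\,mr^2\max\{b^{-1},b^2\},\qquad p_\star(m')\ge(m'/m)^2p_\star(m)\ \text{ for }m'\le m.\tag{C.1}$$
The first follows from (B.3) and the identity $(1+d)^2-8d(1-d)=(1-3d)^2$. It is an equality at $b^2=1/8$. The other two follow directly from the definition.

For a unit vector $u$, let $\rho=1/g(u)\ge r$, and let $\mu_u$ be the conditional law of $t=\|x\|$ on the ray through $u$. Its density is proportional to $e^{-V_u}$, where
$$V_u(t)=f(tu)+\frac{(t-\rho)_+^2}{2\lambda^2}-(p-1)\log t.$$
Thus $\mu_u$ is $m$-strongly log-concave. Since $\partial_tf(tu)\ge mt$, integration by parts gives $\int t^2\,\mathrm d\mu_u\le p/m$.

### C.1 Proof of Proposition 3.1

Let $\pi$ be a probability measure, and let $0\le\omega\le1$ satisfy $\int\omega\,\mathrm d\pi\ge1/W$. Let $\bar v$ be the mean of $v$. Integrating $\bar v^2\le2v^2+2(v-\bar v)^2$ against $\omega\pi$ shows that
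$$\int v^2\,\mathrm d\pi\le2W\int v^2\omega\,\mathrm d\pi+3W\operatorname{Var}_\pi(v).\tag{C.2}$$

Suppose that $\omega\mu$ is $m$-strongly log-concave and that $\int\omega\,\mathrm d\mu_u\ge1/W$ on every ray. Center $v$ with respect to $\omega\mu$, so that $\int v^2\omega\,\mathrm d\mu\le\mathcal E(v)/m$. Apply (C.2) and the Poincaré inequality to each $\mu_u$, and average over $u$. This gives $\mathrm{gap}(\mu)\ge m/(5W)$.

First take $\omega=\mathbf 1_{\mathcal K}$. Let $T$ satisfy $\mathbb P(T>y)=e^{-y^2/2}$ for $y\ge0$. Since $f$ increases along rays,
$$\frac1{\mu_u(t\le\rho)}\le1+\frac p\rho\int_0^\infty\Big(1+\frac y\rho\Big)^{p-1}e^{-y^2/(2\lambda^2)}\,\mathrm dy=\mathbb E\Big(1+\frac{\lambda T}\rho\Big)^p\le2e^{p^2\lambda^2/r^2}.$$
The last step uses $p\lambda T/r\le p^2\lambda^2/r^2+T^2/4$. This also proves the bound on $\mu(\mathcal K)$.

Next take $\omega=\exp((D^2-\|x\|^2)/(2\lambda^2))$. Then $\omega\mu\propto e^{-f-\|x\|^2/(2\lambda^2)}$, and Jensen's inequality gives $\int\omega\,\mathrm d\mu_u\ge e^{-p/(2m\lambda^2)}$. $\square$

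### C.2 Proofs of Theorems 3.1 and 3.3

We need three auxiliary lemmas.

**Lemma C.1** (after Dolbeault et al., 2008). *Let $\eta\in(0,1/2]$ and $\Lambda>0$. Suppose that $\nabla^2U\succcurlyeq(2\Lambda-Q)\mathbf I_p$ almost everywhere, where $Q\ge0$ and $\sqrt Q$ is Lipschitz. Suppose also that*
$$\int Qv^2\,\mathrm d\mu\le\eta\,\mathcal E(v)+\Lambda\int v^2\,\mathrm d\mu$$
*for all bounded Lipschitz $v$. Then, for such $v$,*
$$\int v^2\,\mathrm d\mu-\Big(\int|v|^{2-2\eta}\,\mathrm d\mu\Big)^{1/(1-\eta)}\le\frac{2\eta}\Lambda\mathcal E(v).\tag{C.3}$$

*Proof.* First let $U$ be smooth, with bounded derivatives of every order at least two. Let $v$ be positive, smooth and constant outside a compact set. Let $P_t$ be the semigroup of $\mathcal L=\Delta-\langle\nabla U,\nabla\rangle$, and define $v_t$ by $v_t^{2-2\eta}=P_t(v^{2-2\eta})$. Then $\partial_tv_t=\mathcal Lv_t+(1-2\eta)\|\nabla v_t\|^2/v_t$. Integration by parts and Bochner's formula give $\frac{\mathrm d}{\mathrm dt}\int v_t^2\,\mathrm d\mu=-4\eta\,\mathcal E(v_t)$ and
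$$-\frac12\frac{\mathrm d}{\mathrm dt}\mathcal E(v_t)=\int\Big(2\eta\|\nabla^2v_t\|_F^2+(1-2\eta)\Big\|\nabla^2v_t-\frac{\nabla v_t\nabla v_t^\top}{v_t}\Big\|_F^2+\nabla^2U[\nabla v_t,\nabla v_t]\Big)\mathrm d\mu.$$
The gradient of $\|\nabla v_t\|$ has norm at most $\|\nabla^2v_t\|_F$. Applying the hypothesis to $\|\nabla v_t\|$ shows that the right-hand side is at least $\Lambda\mathcal E(v_t)$. Thus $\mathcal E(v_t)\le e^{-2\Lambda t}\mathcal E(v)$, and integrating in $t$ proves (C.3). This argument needs the hypothesis only with $2\eta$ in place of $\eta$.

In general, mollify $U$ with an even kernel of radius $\epsilon$. This changes $U$ by $O(\epsilon^2)$ uniformly, and the curvature bound holds with $(1+\epsilon)Q+O(\epsilon)$ in place of $Q$. The spare factor of two absorbs these changes, so (C.3) holds with $\Lambda-o(1)$. Let $\epsilon\to0$, and then approximate a general $|v|$ by positive smooth functions. $\square$

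**Lemma C.2.** *Let $p\le(1-\delta)p_\star$, put $\kappa=\delta/4$, and assume that $mr^2\ge240/\kappa^3$. Then*
$$\eta_0:=\frac{240\lambda^2}{\kappa^2r^2(1+m\lambda^2)^2}\le\frac12,$$
*and (C.3) holds with $\Lambda=\delta m/8$ for all $\eta\in[\eta_0,1/2]$.*

*Proof.* The bound on $\eta_0$ follows from $(1+m\lambda^2)^2\ge4m\lambda^2$.

Put $m'=(1-\kappa)m$. By (C.1), $p_\star(m')\ge(1+2\kappa)p$. Proposition 2.2(a), applied with $m'$, gives $\nabla^2U\succcurlyeq\kappa m\mathbf I_p$ outside $\mathcal K$ wherever $\mathcal V\le(1+2\kappa)p$. The same bound holds in the interior of $\mathcal K$.

On each ray, let $t_1$ be the smallest $t\ge\rho$ with $\mathcal V(tu)\ge p$, and put $\chi=(t-t_1)_+$. Since $t_1\ge r$ is a Lipschitz function of $u$, the function $\chi$ is Lipschitz on $\mathbb R^p$.

We claim that $\chi\ge\kappa D/2$ wherever $\mathcal V>(1+2\kappa)p$. This is clear if $t_1=\rho$. Otherwise $\mathcal V(t_1u)=p$. The ratio $\mathcal V/D^2=m(t/D)^2+\lambda^{-2}t/D$ decreases in $t$, so
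$$\frac{t_1-\rho}{t-\rho}\le(1+2\kappa)^{-1/2}\le1-\frac\kappa2.$$
This proves the claim. Combining it with Proposition 2.2(b), we obtain almost everywhere
$$\nabla^2U\succcurlyeq(\kappa m-Q)\mathbf I_p,\qquad Q=\frac{60\chi^2}{\kappa^2\lambda^2r^2}.$$

It remains to prove a Hardy inequality for $Q$. Put $\sigma^{-2}=m+\lambda^{-2}$. We have $t_1V_u'(t_1)\ge\mathcal V(t_1u)-(p-1)>0$, and $V_u''\ge\sigma^{-2}$ beyond $t_1$. Hence $\chi V_u'\ge\sigma^{-2}\chi^2$. With all integrals taken against $\mu_u$,
$$\sigma^{-2}\int\chi^2v^2\le\int\chi V_u'v^2=\int(\chi v^2)'\le\int v^2+\frac{\sigma^{-2}}2\int\chi^2v^2+2\sigma^2\int v'^2.$$
Rearranging and averaging over $u$ gives $\int\chi^2v^2\,\mathrm d\mu\le2\sigma^2\int v^2\,\mathrm d\mu+4\sigma^4\mathcal E(v)$. Since $\sigma\le\lambda$,
$$\int Qv^2\,\mathrm d\mu\le\eta_0\,\mathcal E(v)+\frac{120}{\kappa^2r^2}\int v^2\,\mathrm d\mu.$$
The last coefficient is at most $\kappa m/2=\Lambda$, so Lemma C.1 applies. $\square$

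**Lemma C.3.** *Let $H=\log2+\frac p2\log_+\frac{2p}{mr^2}$. For every $\lambda>0$,*
$$\operatorname{Ent}_\mu(v^2)\le\frac2m\mathcal E(v)+H\int v^2\,\mathrm d\mu.$$

*Proof.* Markov's inequality gives $\mu(\mathcal B_2(\sqrt{2p/m}))\ge1/2$. The density of $\mu$ decreases along rays, so scaling gives $\mu(\mathcal B_2(r))\ge e^{-H}$.

Normalize $\int v^2\,\mathrm d\mu=1$. Let $T=\nabla\varphi$ be the Brenier map from $v^2\mu$ to $\mu(\cdot\mid\mathcal B_2(r))$, with $\varphi$ convex and Lipschitz. The Jacobian equation holds $v^2\mu$-almost everywhere with the Aleksandrov Hessian (McCann, 1997). Together with $\log\det A\le\operatorname{tr}A-p$, it gives
$$\log v^2\le H+U(x)-U(Tx)+\Delta\varphi-p.$$
The Aleksandrov Laplacian is bounded above by the distributional one. Integrating against $v^2\mu$ and then by parts yields
$$\operatorname{Ent}_\mu(v^2)\le H+\int\Big(v^2\big[U(x)-U(Tx)+\langle\nabla U,Tx-x\rangle\big]-2v\langle\nabla v,Tx-x\rangle\Big)\mathrm d\mu.$$
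By Proposition 2.2(c) and the strong convexity of $f$, the square bracket is at most $-\frac m2\|Tx-x\|^2$. Completing the square finishes the proof. $\square$

*Proof of the spectral gap in Theorem 3.1.* If $mr^2\ge240(4/\delta)^3$, take $\eta=1/2$ in Lemma C.2. This is the Poincaré inequality for nonnegative functions, and adding a constant removes the sign restriction. Otherwise, (C.1) gives $p\lambda/r\le29r\sqrt m$ when $b\le1$, and $p/b^2\le29mr^2$ when $b\ge1$. In either case the exponent in Proposition 3.1 is bounded by $C_\delta$. $\square$

*Proof of the log-Sobolev inequalities in Theorems 3.1 and 3.3.* For Theorem 3.3, set $\delta=1/2$. If $\lambda\le r/p$ and $mr^2\ge1$, then $p\le\sqrt mr^2/\lambda\le p_\star/2$. Together with (C.1), this shows that under either theorem one of the following holds:

1. Lemma C.2 applies, and $\lambda\le29\sqrt mr^2/p$.
2. Both $mr^2$ and $p\lambda/r$ are at most a constant $A_\delta$.

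In both cases $\mathrm{gap}(\mu)\ge c_\delta m$, by Lemma C.2 or Proposition 3.1. We first show that, whenever $a=\mu(v\ne0)\in(0,1/4]$,
$$\log(1/a)\int v^2\,\mathrm d\mu\le\frac{C_\delta}m\mathcal E(v).\tag{C.4}$$
Jensen's inequality bounds the left-hand side by $\operatorname{Ent}_\mu(v^2)$. Lemma C.3 therefore proves (C.4) when $\log(1/a)\ge2H$. Assume from now on that $\log(1/a)\le2H$.

*Case 1.* By Hölder's inequality, the left-hand side of (C.3) is at least $(1-a^\eta)\int v^2\,\mathrm d\mu$. Taking $\eta=\eta_0$ gives
$$\mathcal E(v)\ge\frac\Lambda4\min\{\log(1/a),1/\eta_0\}\int v^2\,\mathrm d\mu.$$
The bound on $\lambda$ implies $\eta_0H\le1+C_\delta\frac{mr^2}p\log_+\frac{2p}{mr^2}\le C_\delta$. This proves (C.4).

*Case 2.* On $[\rho-r/p,\rho]$ we have $e^{-V_u(t)}\ge e^{-1}e^{-V_u(\rho)}$. For $y\ge0$ we have
$$e^{-V_u(\rho+ry/p)}\le e^{-V_u(\rho)}\,e^{\,y-y^2/(2A_\delta^2)}.$$
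Thus $\mu_u(\cdot\mid t\ge\rho-r/p)$ gives mass at least $c_\delta$ to $\{t\le\rho\}$, and its variance is at most $C_\delta r^2/p^2$. A log-concave law on the line has spectral gap at least $1/(12\operatorname{Var})$ (Bobkov, 1999). Applying (C.2) to these conditional laws and averaging gives
$$\int v^2\,\mathrm d\mu\le C_\delta\int_{\mathcal K}v^2\,\mathrm d\mu+C_\delta\frac{r^2}{p^2}\mathcal E(v).$$
Multiply by $\log(1/a)$. The second term is then at most $C_\delta\mathcal E(v)/m$, because $mr^2H/p^2\le C_\delta$. For the first term, the log-Sobolev inequality of $\nu$ and the bound $\nu(v\neq0)\le a/\mu(\mathcal K)$ give
$$\log\frac1a\int_{\mathcal K}v^2\,\mathrm d\mu\le\frac2m\mathcal E(v)+\log\frac1{\mu(\mathcal K)}\int v^2\,\mathrm d\mu.$$
Here $\mu(\mathcal K)\ge c_\delta$ by Proposition 3.1, and $\int v^2\,\mathrm d\mu\le\frac43\operatorname{Var}_\mu(v)\le C_\delta\mathcal E(v)/m$. This proves (C.4).

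Finally, let $\int v^2\,\mathrm d\mu=1$, and put $v_k=\min\{(|v|-2^k)_+,2^k\}$ for $k\ge1$. Then $\mu(v_k\ne0)\le4^{-k}$ and $\sum_k\mathcal E(v_k)\le\mathcal E(v)$. Applying (C.4) to each $v_k$ gives
$$\operatorname{Ent}_\mu(v^2)\le3+C\sum_{k\ge1}k4^k\mu(|v|\ge2^{k+1})\le3+\frac{C_\delta}m\mathcal E(v).$$
Rothaus's lemma states that $\operatorname{Ent}_\mu(v^2)\le\operatorname{Ent}_\mu((v-\bar v)^2)+2\operatorname{Var}_\mu(v)$. Hence $\operatorname{Ent}_\mu(v^2)\le C_\delta\mathcal E(v)/m+5\operatorname{Var}_\mu(v)$, and the spectral gap controls the last term. $\square$

### C.3 Proof of Theorem 3.2

Rescale so that $m=1$ and $\lambda=b$. Increasing $r$ only strengthens Assumption 2.1, so we may assume that $p=(1+\delta)p_\star$. With $d$ as in (B.2), equations (B.3) and (C.1) give
$$p\,d(1-d^2)=kr^2,\qquad k:=2(1+d)^3(1+\delta),\qquad\frac p{58}\min\{b,b^{-2}\}\le r^2\le\frac p{16}.$$
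It suffices to show that $\mathrm{gap}(\mu)\le C_\delta e^{-c_\delta r^2}$. If $r$ is bounded in terms of $\delta$, a very large ball and the test function $x_1$ suffice. We therefore assume that $r$ is large. All constants below are uniform in $d$.

*Step 1: the cone.* For $\Gamma>0$ to be chosen, define $\phi\in(0,\pi/2)$ by $\cot\phi=\Gamma/b$. Write $x=(x_1,x')$, and let
$$\mathcal K_\infty=\{x:\|x'\|\cos\phi-x_1\sin\phi\le r\}.$$
This convex set contains $\mathcal B_2(r)$. We work with its surrogate and truncate at the end. Define $s$, and then $\xi$ on $\{s>0\}$, by
$$rs=\|x'\|\cos\phi-x_1\sin\phi,\qquad rs\xi=\|x'\|\sin\phi+x_1\cos\phi.$$
Let $z$ and $Z$ be as in (B.2). Since $\|x'\|=rs(\cos\phi+\xi\sin\phi)$, the density of $(s,z)$ is proportional to
$$N^{p-2}s^{p-1}e^{-\rho^2\tau(s)/2},\qquad N=dz+(1-d^2)\Gamma,\quad\rho^2=\frac{r^2Z}{1-d^2},\quad\tau(s)=s^2+\frac{(s-1)_+^2}{b^2}.$$

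*Step 2: the law of $z$.* Let $\pi$ be the density of $z$, and put $w=(s-1)_+/d$. Bars denote conditional means given $z$. These do not depend on $\Gamma$. Integration by parts in $s$ gives $p=\rho^2\,\overline{s\tau'}/2$, which is equivalent to
$$k=Z\big(d\bar\tau+(1-d^2)\bar w\big).$$
Using this identity, we find
$$(\log N^2\pi)'(z)=\frac{pd}N-\frac{r^2z\bar\tau}{1-d^2}=\frac{r^2z\bar\tau}N\Big(\frac{d+Z\bar w/\bar\tau}z-\Gamma\Big).\tag{C.5}$$

*Step 3: the choice of $\Gamma$.* Put $z_0=\sqrt{(1+d)^2+2\delta(1+d)}\in[1,\sqrt8]$. For $z$ near $z_0$, let $w_0(z)$ be the positive solution of $Z(1+dw_0)(d+w_0)=k$, so that $w_0(z_0)=1$. Define
$$G(z)=\frac1z\Big(d+\frac Z{2d+w_0+1/w_0}\Big).$$
The function $w+1/w$ is stationary at $1$. Hence $G$ agrees to first order at $z_0$ with $\frac{1+d}{2z}+\frac z{2(1+d)}$, and
$$G(z_0)\ge1,\qquad G'(z_0)=\frac\delta{z_0^2}\ge\frac\delta8.$$
These functions are smooth in $(z,d)$, including at $d=0$ and $d=1$. By compactness, there is $\Delta\in(0,1/8]$, depending only on $\delta$, such that $w_0\in[1/2,2]$ and $G'\ge\delta/16$ for $|z-z_0|\le4\Delta$. We restrict $z$ to this interval and choose $\Gamma=G(z_0)$. Then $z$, $Z$ and $N$ are bounded above and below by positive constants.

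*Step 4: concentration of $w$.* Given $z$, the potential of $s$ is $V=\rho^2\tau/2-(p-1)\log s$. It is minimized at $s=1+dw_*$, where
$$Z(1+dw_*)(d+w_*)=k(1-1/p).$$
Thus $w_*=w_0+O(r^{-2})$. The function $V'-\rho^2dw/b^2$ is increasing in $s$, so $V'(s)(w-w_*)\ge\rho^2d(w-w_*)^2/b^2$. By integration by parts, the left-hand side has mean at most $1/d$. Consequently,
$$\overline{(w-w_*)^2}\le\frac{b^2}{\rho^2d^2}=\frac1{r^2Z}.$$
In particular, $\{s\le1\}$ has conditional probability $O(r^{-2})$. We have $\tau=1+2dw+w^2$ off that event, and the two sides differ by at most $1$ on it. Therefore
$$\bar w=w_0+O(1/r),\qquad\bar\tau=1+2dw_0+w_0^2+O(1/r).$$
The bracket in (C.5) thus equals $G(z)-G(z_0)+O(1/r)$. For large $r$ we conclude that
$$(\log N^2\pi)'\le-c_\delta r^2\ \text{ on }[z_0-4\Delta,z_0-\Delta],\qquad(\log N^2\pi)'\ge c_\delta r^2\ \text{ on }[z_0+\Delta,z_0+4\Delta].$$

*Step 5: the test function.* Let $I_\pm=z_0\pm[3\Delta,4\Delta]$. Of the two intervals $z_0\pm[\Delta,2\Delta]$, let $J$ be the one on which $N^2\pi$ has the smaller supremum. Step 4 gives
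$$\sup_J\pi\le Ce^{-c_\delta r^2}\inf_{I_-\cup I_+}\pi.$$
Let $v$ be the function of $z$ that is $0$ to the left of $J$, is $1$ to its right, and is affine on $J$. Set $v=1$ on $\{s\le0\}$, which adjoins $z=+\infty$. Then $\operatorname{Var}_\mu(v)\ge\frac\Delta2\inf_{I_-\cup I_+}\pi$.

To bound the energy, note that $\|\nabla z\|=\sqrt Z/(rs)$ and
$$\rho^2=\frac{pd}{(1+dw_0)(d+w_0)}\le\frac{2p}3\le p-3.$$
On $(0,1)$, the conditional density of $s$ is therefore $s^2$ times an increasing function. It follows that $\overline{s^{-2}}\le3$, and so $\mathcal E(v)\le C_\delta\sup_J\pi$. The Rayleigh quotient of $v$ is thus at most $C_\delta e^{-c_\delta r^2}$.

Finally, take $\mathcal K=\mathcal K_\infty\cap\mathcal B_2(R)$. As $R\to\infty$, the unnormalized surrogate densities converge pointwise and are dominated by $e^{-f}$. Also, $v$ is bounded, $\|\nabla v\|=O(1/\|x\|)$ and $p\ge3$. The Rayleigh quotients therefore converge, and a sufficiently large $R$ gives the required compact body. $\square$

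### C.4 Proofs of the Corollaries

*Proof of Corollary 3.1.* By (C.1), $p_\star\ge16\varrho^2p$, with equality when $m\lambda^2=1/8$. Apply Theorems 3.1 and 3.2. $\square$

*Proof of Corollary 3.2.* Let $\nu_n$ be the law of the $n$-th iterate. Theorem 1 of Vempala & Wibisono (2019) states that, if $\mathrm{LS}(\mu)\ge\beta$, $\nabla U$ is $L$-Lipschitz and $h\le\beta/(4L^2)$, then
$$\mathrm{KL}(\nu_n\|\mu)\le e^{-\beta hn}\,\mathrm{KL}(\nu_0\|\mu)+8hpL^2/\beta.$$
Theorem 3.3 allows $\beta=cm$. Since $\frac m2\|x\|^2\le U(x)-U(0)\le\frac L2\|x\|^2$, we have $\mathrm{KL}(\nu_0\|\mu)\le\frac p2\log(L/m)$. With suitable constants, the stated $h$ and $n$ therefore give $\mathrm{KL}(\nu_n\|\mu)\le\varepsilon^2/400$.

Proposition 3.1 gives $\mu(\mathcal K)\ge1/(2e)$, so $\nu_n(\mathcal K)\ge1/7$ by Pinsker's inequality. The chain rule for KL divergence then yields $\mathrm{KL}(\nu_n(\cdot\mid\mathcal K)\|\nu)\le7\varepsilon^2/400$. The claim follows from Talagrand's inequality $\mathsf W_2^2(\cdot,\nu)\le\frac2m\mathrm{KL}(\cdot\|\nu)$. $\square$
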